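# On Nearly Linear Equations the Step Rule Decides Which Broyden Update Is Good

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare Broyden's good and bad updates on systems of $n\ge2$ equations that differ from a nonsingular linear system by a term with a small Lipschitz constant. Each update is globally convergent under a step rule for which the other is not.

With norm-reducing steps, the good update converges from every initial point and matrix. The bad update stalls away from the solution on an open set of initial points, even for a symmetric positive definite linear system with the identity as initial matrix.

With full steps, the bad update converges from every initial point and matrix, provided that its matrices remain nonsingular. The good update can diverge to infinity. It can do so from the exact Jacobian, on the gradient of a smooth function whose Hessian is everywhere arbitrarily close to the identity.

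For one norm-reducing rule we also separate Powell's symmetric update from Greenstadt's.

## 1. Introduction and Background

Broyden's paper [1] contains two rules for revising an approximate Jacobian while solving $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$. Let $s$ be a step and $y$ the resulting change in $F$. The "good" rule corrects the approximation $J$ itself,

$$J_+=J+\frac{(y-Js)s^T}{s^Ts},\tag{1.1}$$

and the "bad" rule corrects $H=J^{-1}$,

$$H_+=H+\frac{(s-Hy)y^T}{y^Ty}.\tag{1.2}$$

The names record experience. Both methods are locally superlinearly convergent [2], and both solve a linear system in at most $2n$ full steps unless they break down [6]. The experience is also not unanimous. Broyden, who chose step lengths to reduce $\|F\|$, found (1.2) unsatisfactory. In electronic structure calculations, where line searches are too expensive, variants of (1.2) have been preferred [11]. Griewank [8] surveys the history.

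This puzzle is the starting point of Dennis and Schnabel [4]. They note that the theory treats (1.1) and (1.2) alike, and that the same is true of the symmetric versions due to Powell [14] and Greenstadt [7]. They then derive the successful BFGS update by applying (1.1) to a Cholesky factor. Their derivation leaves open in what sense (1.1) deserves its name.

Later work gives sufficient conditions and upper bounds. Moré and Trangenstein [12] prove global convergence of a safeguarded form of (1.1) on linear systems. Deuflhard, Freund and Walter [5] analyze line searches for both updates on linear systems when the initial matrix error is small. Lin, Ye and Zhang [9] compare explicit local rates and find that their bounds favor (1.1). We know of no earlier theorem showing that one update converges globally on a class of problems where the other fails without breaking down. We prove such a theorem in each direction.

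Norms are Euclidean or spectral unless marked $F$ for Frobenius. We call $F$ **$\delta$-nearly linear** if, for some nonsingular $G$ and all $x,x'$,

$$\|F(x')-F(x)-G(x'-x)\|\le \delta\,\|x'-x\|/\|G^{-1}\|.\tag{1.3}$$

The methods do not know $G$. If $\delta<1$, then $F$ has exactly one zero $x_*$, and $\|x-x_*\|\le\|G^{-1}\|\,\|F(x)\|/(1-\delta)$. We study the following iteration, which stops if it reaches $x_*$.

**Step Procedure**

1. Set $d_k=-H_kF(x_k)$. If $J_k$ is being updated directly and is singular, let $d_k$ be any nonzero null vector of $J_k$.
2. Choose $t_k\ne0$. Update the matrix with $s_k=t_kd_k$ and $y_k=F(x_k+s_k)-F(x_k)$.
3. Either accept the step, $x_{k+1}=x_k+s_k$, or reject it, $x_{k+1}=x_k$. Rejection is allowed only when $|t_k|\le1$.

A run takes **full steps** if $t_k=1$ and the step is accepted for every $k$. A run is **regular** if all its matrices are nonsingular.

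A step rule is **norm-reducing** if $\|F(x_{k+1})\|\le\|F(x_k)\|$ always, and $\|F(x_{k+1})\|\le\frac12\|F(x_k)\|$ whenever $\|F(x_k+d_k)\|\le\frac12\|F(x_k)\|$. It **prefers full steps** if it accepts $t_k=1$ in the latter case. Exact minimization of $\|F\|$ along the line is norm-reducing. The usual backtracking from $t=1$, ending in a rejection if it fails, is norm-reducing and prefers full steps.

**Theorem 1.1.** *Let $n\ge2$ and $0<\delta<1/5$.*

*(a) Under every norm-reducing rule, (1.1) converges on every $\delta$-nearly linear map from every $x_0$ and $J_0$.*

*(b) There are a symmetric positive definite linear system and an open set of points $x_0$ from which (1.2), with $H_0=I$, fails to converge to the solution under every norm-reducing rule.*

*(c) With full steps, every regular run of (1.2) converges on every $\delta$-nearly linear map.*

*(d) There is $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^2f-I\|\le\delta$ everywhere for which (1.1), applied to $F=\nabla f$ with full steps and $J_0=\nabla^2f(x_0)$, has a regular run with $\|x_k\|\to\infty$.*

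| | norm-reducing steps | full steps |
|---|---|---|
| good update (1.1) | always converges | can diverge to infinity |
| bad update (1.2) | can stall on an open set | every regular run converges |

Part (a) uses an argument going back to Powell [13] and is included for comparison. The main contributions are the two failures and the reversal they establish.

Section 2 proves (a) and (c). Section 3 proves (b) and shows that, in two variables with exact searches, stalling is typical when the initial steps are much too long. Section 4 proves (d) and shows that the bad update can also stall from the exact Jacobian. Section 5 turns to symmetric updates.

## 2. Convergence of Each Update Under Its Own Step Rule

Both convergence proofs begin with the same well-known identity.

**Lemma 2.1.** *If $\|u\|=1$ and $X_+=X+(b-Xu)u^T$, then for every matrix $M$,*

$$\|X_+-M\|_F^2=\|X-M\|_F^2-\|(X-M)u\|^2+\|b-Mu\|^2.\tag{2.1}$$

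**Proof.** We have $X_+-M=(X-M)(I-uu^T)+(b-Mu)u^T$, and the two terms are orthogonal in the Frobenius inner product. ∎

**Theorem 2.2.** *Let $F$ satisfy (1.3) with $\delta<1/5$, and put $\alpha=(1-2\delta)/3$, so that $\alpha>\delta$. Under a norm-reducing rule, at least*

$$\Big(1-\frac{\delta^2}{\alpha^2}\Big)k-\frac{\|G^{-1}\|^2\|J_0-G\|_F^2}{\alpha^2}$$

*of the first $k$ iterations of (1.1) reduce $\|F\|$ by a factor of two or more. In particular $x_k\to x_*$ R-linearly.*

**Proof.** Scale $F$, $G$ and $J_0$ so that $\|G^{-1}\|=1$. Put $a_k=\|(J_k-G)d_k\|/\|d_k\|$. Lemma 2.1 and (1.3) give, for any choice of the $t_j$,

$$\sum_{j<k}a_j^2\le\|J_0-G\|_F^2+k\delta^2.\tag{2.2}$$

Suppose that $a_j\le\alpha$. Then $\|J_jd_j\|\ge(1-\alpha)\|d_j\|>0$, so $J_jd_j=-F(x_j)$. Hence

$$\|F(x_j+d_j)\|\le(\alpha+\delta)\|d_j\|\le\frac{\alpha+\delta}{1-\alpha}\|F(x_j)\|=\tfrac12\|F(x_j)\|.$$

By (2.2), at most $(\|J_0-G\|_F^2+k\delta^2)/\alpha^2$ indices $j<k$ have $a_j>\alpha$. ∎

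For (1.2), Lemma 2.1 controls $s-Hy$ instead of $y-Js$. A full step has $s-Hy=-HF(x_+)$, and this can be small merely because $H$ is nearly singular. The next identity shows that full steps compensate exactly for this effect.

**Lemma 2.3.** *In a regular run of (1.2) with full steps,*

$$\frac{s_{k+1}}{\det H_{k+1}}=\frac{s_k-H_ky_k}{\det H_k}.\tag{2.3}$$

**Proof.** Write $g=F(x_{k+1})$, so that $s_k-H_ky_k=-H_kg$. Then $H_{k+1}=H_k(I-gy_k^T/\|y_k\|^2)$. With $\kappa=1-y_k^Tg/\|y_k\|^2$, we get both $\det H_{k+1}=\kappa\det H_k$ and $s_{k+1}=-H_{k+1}g=-\kappa H_kg$. ∎

**Theorem 2.4.** *Let $F$ satisfy (1.3) with $\delta<1/3$. Every regular run of (1.2) with full steps either reaches $x_*$ or satisfies*

$$\limsup_{k\to\infty}\|F(x_k)\|^{1/k}\le\frac{2\delta}{1-\delta}<1.$$

**Proof.** The method is unchanged if we use $Gx$ as the variable and replace $H_k$ by $GH_k$. We may therefore assume that $\|y_k-s_k\|\le\delta\|s_k\|$. Completing the square gives

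$$\|s_k-My_k\|\le\eta\|y_k\|,\qquad M=\frac{I}{1-\delta^2},\quad \eta=\frac{\delta}{1-\delta^2}.$$

Put $a_k=\|(H_k-M)y_k\|/\|y_k\|$ and $D=\|H_0-M\|_F$. By Lemma 2.1,

$$\|H_k-M\|_F^2+\sum_{j<k}a_j^2\le D^2+k\eta^2.$$

Also $\|s_j-H_jy_j\|\le(a_j+\eta)(1+\delta)\|s_j\|$. Multiply the norms of (2.3) over $j<k$, and apply the arithmetic–geometric mean and Cauchy–Schwarz inequalities. This gives

$$\frac{\|s_k\|}{|\det H_k|}\le\frac{\|s_0\|}{|\det H_0|}\Big[(1+\delta)\Big(\eta+\sqrt{\eta^2+D^2/k}\Big)\Big]^k.$$

Finally,

$$\|F(x_k)\|=\|H_k^{-1}s_k\|\le\|H_k\|^{n-1}\frac{\|s_k\|}{|\det H_k|},$$

where $\|H_k\|\le\|M\|+\sqrt{D^2+k\eta^2}$. Take $k$th roots and use $2\eta(1+\delta)=2\delta/(1-\delta)$. ∎

The bound does not depend on how close to singular $H_1,H_2,\dots$ become. It does depend on (2.3), which a line search destroys.

## 3. The Bad Update with Norm-Reducing Steps

Let $F(x)=Ax-b$. Using $F(x)$ as the variable and replacing $H$ by $AH$, we may assume that $F(x)=x$. Put

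$$R_k=I-H_k,\qquad u_k=d_k/\|d_k\|,\qquad z_k=x_k+d_k=R_kx_k.$$

Whatever the value of $t_k$, update (1.2) becomes

$$R_{k+1}=R_k(I-u_ku_k^T).\tag{3.1}$$

The failure has a simple geometry. The predicted solution $z_k$ lies outside the level set, and the search line cuts only a short chord from that set. The next lemma shows that this configuration sustains itself.

**Lemma 3.1.** *Let $F(x)=x$, $r\ge\|x_0\|$ and $\gamma=(\|z_0\|-r)/2>0$. Define*

$$m_k=\|R_ku_k\|,\qquad c_k=\big(r^2-\|x_k\|^2+(u_k^Tx_k)^2\big)^{1/2},$$

*and suppose that*

$$4c_0\|R_0\|<\gamma,\qquad 6m_0r<\gamma.\tag{3.2}$$

*Then every run of (1.2) that stays in the ball $\|x\|\le r$ has $d_k\ne0$ and $\|x_k\|^2\ge\frac{15}{16}r^2$ for all $k$.*

**Proof.** Scale so that $r=1$, and put $K=\|R_0\|$. By (3.1), $\|R_k\|\le K$. We prove by induction that

$$\|z_k\|\ge1+\gamma,\qquad m_k\le2^{-k}m_0,\qquad c_k\le2c_0.$$

Assume these inequalities up to index $k$. Since $R_{k+1}d_k=0$,

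$$z_{k+1}=R_{k+1}x_k=z_k-(u_k^Tx_k)R_ku_k,$$

and so $\|z_{k+1}-z_k\|\le c_km_k$. Summing gives $\|z_{k+1}-z_0\|\le4c_0m_0\le4c_0K<\gamma$. Thus $\|z_{k+1}\|\ge1+\gamma$ and $\|d_{k+1}\|\ge\gamma$.

The points $x_k$ and $x_{k+1}$ lie in the ball, and $z_k$ lies on the same line outside it. Therefore $z_k-x_{k+1}$ is a positive multiple of $u_k$. Writing $d_{k+1}=(z_k-x_{k+1})+(z_{k+1}-z_k)$, we obtain

$$m_{k+1}\le\frac{Kc_km_k}{\gamma}\le\frac{m_k}{2},\qquad \|u_{k+1}-u_k\|\le\frac{2c_km_k}{\gamma}.$$

The number $c_k$ is half the length of the chord on the $k$th search line. It can be computed from any point of that line, in particular from $x_{k+1}$. So $c_k$ and $c_{k+1}$ are the lengths of the plane vectors

$$\big(\sqrt{1-\|x_{k+1}\|^2},\ u_k^Tx_{k+1}\big)\quad\text{and}\quad\big(\sqrt{1-\|x_{k+1}\|^2},\ u_{k+1}^Tx_{k+1}\big).$$

It follows that $c_{k+1}\le c_k(1+2m_k/\gamma)$. Hence $c_{k+1}\le c_0e^{4m_0/\gamma}\le c_0e^{2/3}\le2c_0$, which completes the induction.

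Since $\|z_0\|\le K$, we have $\gamma\le K/2$, so $c_0<1/8$. Therefore $\|x_k\|^2\ge1-c_k^2\ge15/16$. ∎

**Theorem 3.2.** *Let $n\ge2$ and let $\lambda$ be sufficiently large. Take*

$$A=\operatorname{diag}(\lambda,\lambda^{-1},1,\dots,1),\qquad H_0=I,\qquad F(x_0)=(\lambda^{-1},1,0,\dots,0)^T.$$

*For these data, and for all data sufficiently near them, every run of (1.2) on $F(x)=Ax-b$ with $\|F(x_k)\|\le\|F(x_0)\|$ for all $k$ satisfies*

$$\|F(x_k)\|\ge0.96\,\|F(x_0)\|\quad\text{for all }k.$$

**Proof.** In the variables of this section, $R_0=I-A$ and $x_0=\lambda^{-1}e_1+e_2$. Put $r=\|x_0\|$, so that $u_0=-(e_1+\lambda^{-1}e_2)/r$. The first chord has half-length $2/(\lambda r)$. Hence $x_1\to e_2$ as $\lambda\to\infty$, uniformly over the permitted first steps.

With $p=(e_2-\lambda^{-1}e_1)/r$, formula (3.1) gives

$$R_1=(R_0p)p^T\longrightarrow(e_1+e_2)e_2^T.$$

Consequently $z_1\to e_1+e_2$, $u_1\to e_1$, $c_1\to0$, $m_1\to0$ and $\|R_1\|\to\sqrt2$. Also $(\|z_1\|-r)/2\to(\sqrt2-1)/2>0$. Lemma 3.1 therefore applies from index 1.

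Its hypotheses are strict inequalities, and the permitted points $x_1$ form a segment that depends continuously on the data. So the hypotheses persist for nearby data. ∎

The theorem covers even nonmonotone searches, as long as they stay in the initial level set. The next result shows that stalling requires neither ill-conditioning nor an exactly singular matrix.

**Proposition 3.3.** *Let $A$ be symmetric positive definite of order two, and suppose that $F(x_0)\neq0$ is not an eigenvector of $A$. Apply (1.2) to $F(x)=Ax-b$ with $H_0=\beta I$, choosing $t_k$ to minimize $\|F(x_k+td_k)\|$. For all sufficiently large $\beta$, the run is regular, every $t_k$ is positive, and $\|F(x_k)\|$ decreases to a positive limit.*

**Proof.** We again take $F(x)=x$, so now $H_0=\beta A$. Let $T_k$ be the squared tangent of the angle between $x_k$ and $d_k$. Then

$$\|x_{k+1}\|^2=\frac{T_k}{1+T_k}\|x_k\|^2,\qquad \det H_{k+1}=t_k\det H_k.$$

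For $k\ge1$, the vectors $p=x_k/\|x_k\|$ and $u=u_{k-1}$ are orthonormal, and $H_ku=u$. Write $H_kp=\mu p+\nu u$. Then

$$\mu=\det H_k,\qquad T_k=\nu^2/\mu^2,\qquad t_k=\mu/(\mu^2+\nu^2).$$

Up to signs, the next orthonormal pair is

$$p'=\frac{\nu p-\mu u}{\sqrt{\mu^2+\nu^2}},\qquad u'=\frac{\mu p+\nu u}{\sqrt{\mu^2+\nu^2}},$$

and $H_{k+1}p'=H_kp'=t_k\mu\,p'+(1-t_k)\nu\,u'$. With $q_k=1/t_k-1$, this yields

$$T_{k+1}=T_kq_k^2,\qquad q_{k+1}=\frac{T_k}{1+T_k}(q_k^2-1).\tag{3.3}$$

For $k=1$ we have $p^TH_0x_0=0$. Expanding $x_0$ in the basis $p,u$ and using the symmetry of $H_0$ gives $T_1=T_0$. This number is positive and independent of $\beta$. Moreover,

$$q_1=(1+T_1)\,t_0\det H_0-1=\beta\,\frac{\|x_0\|^2\det A}{x_0^TAx_0}-1.$$

Hence $T_2\ge2$ and $q_2\ge2$ when $\beta$ is large. By (3.3) these two inequalities persist, and $T_{k+1}\ge4T_k$ from then on. Thus all $t_k$ are positive and $\prod_kT_k/(1+T_k)>0$. ∎

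For example, $A=\operatorname{diag}(16,1)$, $\beta=1$ and $F(x_0)=(1,2)^T$ give $T_1=9/4$ and $q_1=3$. Every direction is a descent direction for $\|F\|$, yet the residual norm never falls below two thirds of its initial value.

## 4. Failure from the Exact Jacobian

We now show that an arbitrarily small nonlinearity can drive either update from the exact Jacobian to failure. We prescribe the iteration first and interpolate afterwards. This is an established way to build counterexamples for secant methods; see [3], and [10] for a recent use of compactly supported corrections.

A **group** is a finite set of nonzero points. For a point $x$ in a group, let $r(x)$ be its distance to the nearest of $0$ and the other points of the group. The **shell** of the group is

$$\{z:\ \tfrac12\min\|x\|\le\|z\|\le\tfrac32\max\|x\|\},$$

where the minimum and maximum are over the group. If a residual $g(x)$ is prescribed at $x$, we call $\|g(x)-x\|/r(x)$ its **defect**.

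**Lemma 4.1.** *Consider finitely many groups, or a sequence of groups tending to infinity. Suppose that their shells are disjoint and all defects are at most $\varepsilon$. Then there is $f\in C^\infty$ such that*

- *$\|\nabla^2f-I\|\le C\varepsilon$ everywhere, where $C$ is an absolute constant;*
- *$\nabla f(x)=g(x)$ at each prescribed point, and $\nabla^2f=I$ near it;*
- *$\nabla f(z)=z$ outside the shells.*

**Proof.** Fix a smooth radial function $\chi$ that equals 1 near the origin and is supported in $\|z\|<1/2$. Set

$$f(z)=\tfrac12\|z\|^2+\sum_x\chi\Big(\frac{z-x}{r(x)}\Big)\,(g(x)-x)^T(z-x).$$

The terms have disjoint supports, contained in the shells, and the sum is locally finite. The Hessian of each term is bounded by a fixed constant times the corresponding defect. ∎

All points and residuals below lie in the plane of $e_1,e_2$. All matrices act as the identity on its orthogonal complement, so we may calculate in $\mathbb R^2$. Write $N(\omega)=I+e_1\omega^T$, and let $\omega_1$ denote the first coordinate of $\omega$.

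**Lemma 4.2.** *For $0<\rho\le W$ there is a finite sequence $\omega^0=0,\omega^1,\dots,\omega^\ell=We_2$ whose increments $\Delta^i=\omega^i-\omega^{i-1}$ satisfy*

$$\Delta^i\perp\omega^{i-1},\qquad0<\|\Delta^i\|\le2\rho,\qquad|\omega_1^i|\le\rho.$$

**Proof.** Begin with $\omega^1=\rho e_2$. From $he_2$ with $h\ge\rho$, go to $\tau e_1+he_2$ and then to $(h+\tau^2/h)e_2$, where $0<\tau\le\rho$. Both increments meet the requirements, and $h^2$ increases by at least $2\tau^2$. Use $\tau=\rho$ repeatedly, adjusting the last $\tau$ to arrive at $We_2$. ∎

In what follows $\rho$ is small, and $O(\rho)$ involves only absolute constants.

**Theorem 4.3.** *Let $n\ge2$ and $\delta>0$. There are $f\in C^\infty(\mathbb R^n)$, with $\|\nabla^2f-I\|\le\delta$ everywhere, and a nonempty open set of points $x_0$ with the following property. Update (1.2), applied to $F=\nabla f$ with $H_0=\nabla^2f(x_0)^{-1}$, has $\inf_k\|F(x_k)\|>0$ under every norm-reducing rule that prefers full steps.*

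**Proof.** We may assume that $\delta<1/2$. Apply Lemma 4.2 with $W=15$, and put

$$\hat\Delta^i=\frac{\Delta^i}{\|\Delta^i\|},\qquad h^i=-\frac{\|\Delta^i\|}{1+\omega_1^{i-1}}\,e_1.$$

For small $\zeta>0$, let $g_0,\dots,g_{2\ell}$ be the list consisting of the pairs

$$\zeta^i(h^i-\hat\Delta^i),\quad\zeta^ih^i\qquad(i=1,\dots,\ell),$$

followed by $\zeta^{\ell+1}e_2$. Set $H_0=I$ and $y_k=g_{k+1}-g_k$, and define

$$H_{k+1}=H_k\Big(I-\frac{g_{k+1}y_k^T}{\|y_k\|^2}\Big),\q\quad x_{2\ell}=g_{2\ell},\qquad x_k=x_{k+1}+H_kg_k.$$

These are full steps of (1.2) for any map with $F(x_k)=g_k$.

Let $\zeta\to0$. The update between consecutive pairs changes the matrix by $O(\zeta)$, and so does the last update. In the limit, the update within the $i$th pair takes $N(\omega^{i-1})$ to

$$N(\omega^{i-1})-N(\omega^{i-1})h^i(\hat\Delta^i)^T=N(\omega^i).$$

After division by $\zeta^i$, the two points of the $i$th pair tend to

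$$(2+\omega_1^{i-1}+\omega_1^i)h^i-\hat\Delta^i\quad\text{and}\quad(1+\omega_1^i)h^i.$$

Treat each pair as a group. For small $\zeta$, the shells are disjoint, the defects are $O(\rho)$, and $\|g_{k+1}\|<\frac12\|g_k\|$ for every $k$. Lemma 4.1 supplies $f$ if $\rho$ is small enough. Any rule that prefers full steps then follows the prescribed points.

At index $2\ell$ we have $x=\zeta^{\ell+1}e_2$, and $H$ tends to $N(15e_2)$. For the limiting matrix and $x=e_2$, $r=1$, the quantities in Lemma 3.1 are

$$\gamma=7,\qquad\|R\|=15,\qquad c=1/\sqrt{226},\qquad m=15/\sqrt{226}.$$

They satisfy (3.2), and those conditions are invariant under scaling of $x$.

Moreover, $F(z)=z$ on a ball about $0$ whose radius is a fixed multiple of $\zeta^\ell$. Every later accepted point has norm at most $2\|F(x_{2\ell})\|=O(\zeta^{\ell+1})$. Every rejected trial point also has norm $O(\zeta^{\ell+1})$, because $|t_k|\le1$ and $\|R_k\|$ does not increase. By induction, the rest of the run sees only the identity map, and Lemma 3.1 applies.

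All the inequalities used are strict, and the first $2\ell$ steps depend continuously on $x_0$. The conclusion therefore holds on a neighborhood of $x_0$. ∎

For the good update we use Lemma 4.2 to prepare a nearly singular matrix, which throws the iterate to a much larger scale. We then restore the matrix and repeat.

**Theorem 4.4.** *Let $n\ge2$ and $\delta>0$. There are $f\in C^\infty(\mathbb R^n)$, with $\|\nabla^2f-I\|\le\delta$ everywhere, and a point $x_0$ such that the full-step run of (1.1) on $\nabla f$ from $J_0=\nabla^2f(x_0)=I$ is regular and satisfies $\|x_k\|\to\infty$.*

**Proof.** *Step 1: prescribing the points.* Given a nonsingular $J_0$ and a list of points with steps $s_k=x_{k+1}-x_k\neq0$, define $g_0=-J_0s_0$ and

$$D_k=s_{k-1}^T(s_{k-1}+s_k),\qquad g_k=-\frac{\|s_{k-1}\|^2}{D_k}J_{k-1}s_k,\qquad J_k=J_{k-1}+\frac{g_ks_{k-1}^T}{\|s_{k-1}\|^2}.\tag{4.1}$$

If every $D_k$ is nonzero, then

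$$J_ks_k=-g_k,\qquad J_ks_{k-1}=g_k-g_{k-1},\qquad\det J_k=\frac{\|s_{k-1}\|^2}{D_k}\det J_{k-1}.$$

The list is therefore a regular full-step run for any map with $F(x_k)=g_k$. This is the familiar product form of Broyden's method [5], used here to determine the residuals from the points.

We need two invariances of (4.1):

- Scaling the points scales the residuals and leaves the matrices unchanged.
- Replacing $J_0$ by $CJ_0$ multiplies all residuals and matrices on the left by $C$.

A **chain from $X$ to $X'$** is a list of distinct nonzero points followed by $0$, for which (4.1) is defined, $J_0=X$, and the matrix at the last nonzero point is $X'$.

Suppose that the terminal $0$ of a chain is replaced by $\zeta$ times a second list, and let $\zeta\to0$. The data at the old points tend to their former values. At the first new point, $D_k$ tends to the squared norm of the last old point, so $g_k=O(\zeta)$ and $J_k\to X'$. Hence the subsequent matrices, and the residuals divided by $\zeta$, tend to those of the second list started from $X'$. We refer to this as *joining*.

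*Step 2: two kinds of chain.* Let $\omega$ and $\omega^+=\omega+\Delta$ be consecutive vectors from Lemma 4.2. Put

$$s=\frac{\Delta}{\|\Delta\|},\qquad b=\frac{\|\Delta\|}{1+\omega_1^+}\,e_1,\qquad a=b-s.$$

For the list $a,b,0$ started from $N(\omega)$, formula (4.1) gives

$$g(a)=a-b,\qquad D_1=\frac{1+\omega_1}{1+\omega_1^+},\qquad g(b)=(1+\omega_1^+)b,\qquad J_1=N(\omega^+).$$

This is a chain from $N(\omega)$ to $N(\omega^+)$ with defects $O(\rho)$.

Next suppose that $Y\ne I$ is nonsingular and $Yp=p$ for some $p\ne0$. Choose a unit vector $s\perp p$, and put $a=-Ys$ and $b=a+s$. These points are distinct and nonzero. For the list $a,b,0$ started from $Y$, we have $D_1=s^TYs=\det Y$ and $Yb=(\det Y)b$. Thus

$$g(a)=a,\qquad g(b)=b,\qquad J_1=Y-(Y-I)ss^T=I.$$

This is a chain from $Y$ to $I$ with zero defects.

*Step 3: a jump in scale.* Put $w=1/\rho$ and $N=N(2we_2)$. From now on, let

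$$a=(-3w,-1)^T,\qquad b=(-2w,0)^T,\qquad s=b-a=(w,1)^T,$$

$$s^\perp=(-1,w)^T,\qquad v=Ns^\perp=(2w^2-1,w)^T.$$

Note that $s^Tv=2w^3$. Start from $J_0=N$ with the points $\lambda a,\lambda b,v$, and let $\lambda\downarrow0$. Formula (4.1) gives $g_0=\lambda a$ and

$$\frac{g_1}{\lambda}\to-\frac{w^2+1}{2w^3}\begin{pmatrix}4w^2-1\\w\end{pmatrix},\qquad J_1\to Z:=N\Big(I-\frac{vs^T}{s^Tv}\Big).$$

For $w\ge2$, the limit of $g_1/\lambda$ is within distance 1 of $b$, while $r(b)>w$ in the group $\{a,b\}$. The limiting defects of this group are therefore less than $\rho$.

We have $Zv=0$ and $Zs^\perp=v$. Let $q$ be the component of $s^\perp$ orthogonal to $v$, so that $Zq=v$ and $q\ne0$. Take $p=2(v-q)$ as the next point. Then

$$D_2\to2\|v\|^2,\qquad g_2\to v,\qquad J_2\to Z+\frac{vv^T}{\|v\|^2}.$$

The last matrix sends $v$ to $v$ and $p$ to $0$.

At $p$ we prescribe the residual $g_3=p$, which gives

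$$J_3=J_2+\frac{p(p-v)^T}{\|p-v\|^2}.$$

The limit of $J_3$ has the independent eigenvectors $p-v$ and $p$. Their eigenvalues are $1$ and

$$\mu=\frac{2\|v\|^2+4\|q\|^2}{\|v\|^2+4\|q\|^2}\in(1,2).$$

For small $\lambda$ we may therefore take as the next point

$$p'=p-J_3^{-1}p\longrightarrow(1-1/\mu)p.$$

This choice agrees with (4.1). Indeed, $J_3s_3=-p$ says that $J_2s_3=-D_3p/\|s_2\|^2$. Since $J_2$ is nonsingular for small $\lambda>0$, it follows that $D_3\ne0$ and that (4.1) returns $g_3=p$.

If the point after $p'$ tends to $0$, then

$$D_4\to\|p\|^2/\mu,\qquad g_4\to(1-1/\mu)p,\qquad J_4\to Y,$$

where $Yp=p$ and $\det Y=1$. The points $v,p,p'$ have distinct nonzero limits, and their defects tend to zero.

*Step 4: repeating the jump.* By Step 2 and Lemma 4.2, there are finitely many chains leading successively from $Y$ to $I$ and from $I$ to $N$. If $Y=I$, the first of these is omitted. Let $P_1,\dots,P_m$ be their lists of nonzero points. Put $\lambda=\zeta^{m+2}$, and consider the segment

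$$S(\zeta):\quad\lambda a,\lambda b;\quad v,p,p';\quad\zeta P_1;\ \dots;\ \zeta^mP_m;\quad\zeta^{m+1}a,\zeta^{m+1}b,$$

started from $N$. Semicolons separate the groups.

By Step 3 and joining, (4.1) is defined throughout the segment for small $\zeta$. It determines the residual at every point except the last. The rescaled points and residuals converge as $\zeta\to0$, with limiting defects $O(\rho)$. The matrix $N_\zeta$ at the penultimate point tends to $N$.

Let $S_0(\zeta)$ be the final part of this segment, beginning with the first chain that leaves $I$, and started from $I$. It has the same properties.

We form an infinite list from $S_0(\zeta_0),S(\zeta_1),S(\zeta_2),\dots$. Each new segment is scaled so that its first two points coincide with the last two of its predecessor, and these points are identified.

For $j\ge1$, the matrix at the beginning of segment $j$ is $C_jN$, where

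$$C_1\to I\quad\text{as }\zeta_0\to0,\qquad C_{j+1}=C_jN_{\zeta_j}N^{-1}.$$

By Step 1, the residuals on that segment are $C_j$ times the residuals it has in isolation. If the $\zeta_j$ decrease fast enough, all the $C_j$ lie in any prescribed neighborhood of $I$. There are only finitely many limiting group shapes, so we can keep all defects $O(\rho)$.

The last group of segment $j$ is its first group enlarged by $1/\zeta_j$, and all its intermediate groups are larger still. By decreasing $\zeta_j$ further, we make the new shells disjoint and place them beyond twice the outer radius of every earlier shell. Then $\|x_k\|\to\infty$.

For small enough $\rho$, Lemma 4.1 supplies the required function. ∎

On this function, Newton's method converges from every point when $\delta<1/3$, since each step multiplies the error by at most $2\delta/(1-\delta)$. Every regular full-step run of the bad update converges too, by Theorem 2.4.

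## 5. Symmetric Updates

Define

$$U(p,\xi)=\frac{\xi p^T+p\xi^T}{p^Tp}-\frac{(p^T\xi)\,pp^T}{(p^Tp)^2}.$$

Powell's symmetric form of (1.1) is $J_+=J+U(s,y-Js)$. Greenstadt's symmetric form of (1.2) is $H_+=H+U(y,s-Hy)$. The next theorem agrees with the numerical preference for Powell's update reported in [4].

**Theorem 5.1.** *(a) Suppose that (1.3) holds with $G$ symmetric and $\delta\le1/7$. Then Powell's update converges R-linearly from every $x_0$ and every symmetric $J_0$, under every norm-reducing rule.*

*(b) Consider the norm-reducing rule that takes $t_k=1$ and accepts exactly when $\|F\|$ decreases. For every $n\ge2$ and $\delta>0$, there is $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^2f-I\|\le\delta$ on whose gradient Greenstadt's method rejects every step, for a nonempty open set of pairs $(x_0,H_0)$ with $x_0\ne x_*$ and $H_0$ symmetric positive definite.*

**Proof.** (a) Normalize $\|G^{-1}\|=1$. With $u=s/\|s\|$, $P=I-uu^T$ and $e=(y-Gs)/\|s\|$, we have the orthogonal decomposition

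$$J_+-G=P(J-G)P+U(u,e),\qquad\|U(u,e)\|_F^2\le2\delta^2.$$

Thus (2.2) holds with $2\delta^2$ in place of $\delta^2$. Since $2\delta^2<\alpha^2$, the proof of Theorem 2.2 applies.

(b) For small $\varepsilon>0$, put $\bar x=e_2$, $\bar d=\varepsilon e_1-\varepsilon^2e_2$ and $z=\bar x+\bar d$. With $\chi$ as in Lemma 4.1, let

$$f(x)=\tfrac12\|x\|^2+\chi\Big(\frac{x-z}{\varepsilon}\Big)\Big[\varepsilon^2e_2^T(x-z)-\tfrac\varepsilon2\|x-z\|^2\Big].$$

Then $\nabla^2f=I+O(\varepsilon)$ everywhere, and $\nabla^2f=(1-\varepsilon)I$ near $z$. Also $F(\bar x)=e_2$ and $\bar y:=F(z)-F(\bar x)=\varepsilon e_1$.

Let $\bar H$ equal $\bar d\bar d^T/\varepsilon^2$ on the plane of $e_1,e_2$, and the identity on its complement. Then $-\bar HF(\bar x)=\bar d=\bar H\bar y$. Since $\|F(z)\|>\|F(\bar x)\|$, the step is rejected at every pair $(x,H)$ near $(\bar x,\bar H)$.

At such a pair, put $\xi=d-Hy$. Using $H_+y=d$ and $y_+-y=(1-\varepsilon)(d_+-d)$, we obtain

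$$\xi_+=-\big(I-(1-\varepsilon)H_+\big)\,U(y,\xi)\,F(x)=:T(x,H)\,\xi,$$

where the matrix $T$ depends continuously on $(x,H)$. Because $\bar y^TF(\bar x)=0$,

$$T(\bar x,\bar H)=-\varepsilon^{-2}\big(\bar y-(1-\varepsilon)\bar d\big)e_2^T.$$

Its only nonzero eigenvalue is $-(1-\varepsilon)$. In a suitable norm, $T$ is therefore uniformly contractive on a neighborhood of $(\bar x,\bar H)$. On that neighborhood we also have $\|H_+-H\|=O(\|\xi\|)$.

Since $\xi$ vanishes at $(\bar x,\bar H)$, summing a geometric series shows that every run starting in a sufficiently small neighborhood stays in the first one. Finally, $\bar H$ is positive semidefinite, so the smaller neighborhood contains an open set of pairs with $H$ positive definite. ∎

Our results also bear on the derivation in [4]. There the BFGS factor is obtained by applying (1.1) to $L$, where $B=LL^T$, with a step $v$ parallel to $L^Ts$ and satisfying $v^Tv=y^Ts$. Lemma 2.1 with $M=0$ then reads

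$$\operatorname{tr}B_+=\operatorname{tr}B-\frac{\|Bs\|^2}{s^TBs}+\frac{\|y\|^2}{y^Ts}.$$

This is the trace identity in Powell's global convergence proof for BFGS with line searches [15]. The derivation thus passes to BFGS the same identity that makes the good update converge under norm-reducing steps.

We close with the limits of these results. The stalls in Theorems 3.2 and 4.3 occur on open sets, whereas Theorem 4.4 constructs a single divergent run. We do not know whether the divergent starting points can have positive measure. Theorem 2.4 excludes exact singularity, and Theorem 5.1(b) concerns only one step rule.
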